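\documentclass[12pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{rem}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\vep}{\varepsilon}

\begin{document}

\title{Associative Memories to Double Barron's Approximation Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Barron's theorem is a basic result on neural networks in high dimension. It approximates a function of $d$ variables whose Fourier transform has a bounded first moment, up to an error $\vep$, with $\OO(d/\vep^2)$ parameters. For classical smoothness classes, depth is known to double the exponent of approximation by ReLU networks, but the constructions rely on grids whose size is exponential in $d$. In this paper we show that depth doubles the exponent for Barron's class too. We regard the hidden neurons of a shallow network as a collection of patterns, split it into classes, and superpose each class in one associative memory. Up to logarithmic factors, this turns any shallow ReLU network with $n$ neurons into a deep one with $d\sqrt n$ parameters, and Barron's bound into $d/\vep$. In fixed dimension we determine the optimal error of networks with $W$ parameters and $L$ layers. Again up to logarithmic factors, it is $(WL)^{-1/2-1/d}$ for Barron's class and $(WL)^{-1/2-3/(2d)}$ for the variation class of ReLU neurons.
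\end{abstract}

\maketitle

\section{Introduction}

Approximating a function of many variables with few parameters is one of the oldest problems in the theory of neural networks. If only a fixed degree of smoothness is assumed, the number of parameters grows exponentially with the dimension $d$. Barron \cite{Barron} found a large class for which this does not happen. When the Fourier transform of a function has a bounded first moment, a single hidden layer of $n$ neurons achieves an error of order $n^{-1/2}$ in every dimension. An error $\vep$ thus costs $\OO(d/\vep^2)$ parameters, and for networks of bounded depth the exponent $2$ is the best one that holds for all $d$.

For smooth functions, depth changes the exponent. Yarotsky \cite{Yar} showed that deep ReLU networks with $W$ parameters approximate Lipschitz functions at the rate $W^{-2/d}$, where classical methods give $W^{-1/d}$. The same doubling is now known for H\"older, Sobolev and Besov classes. It is natural to ask whether it occurs for Barron's class, where it would matter in every dimension. The known lower bounds allow the rate $W^{-1}$. To our knowledge, however, no dimension-free exponent above $1/2$ has been obtained at any depth. The difficulty is that the deep constructions are look-up tables: they locate the input in a grid and read a few stored numbers. A Barron function is a sum of many global terms, all of which contribute at every input.

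In this note we settle the question with an idea from nearest neighbor search. Gripon, L\"owe and Vermet \cite{GLV}, building on \cite{YGJJ}, split $n=kq$ patterns $x^\mu$ into $q$ classes $\X^1,\ldots,\X^q$ of size $k$, and add up the matrices $x^\mu(x^\mu)^{\mathsf T}$ within each class. Polling such a memory with a query $x$ returns the score
$$
s(\X^i,x)=\sum_{\mu:\,x^\mu\in\X^i}\langle x^\mu,x\rangle^2
$$
at a cost that does not depend on $k$. A search takes $q$ polls and one pass through $k$ patterns, so the product $kq$ is replaced by a sum. Now the score is itself a shallow network, with a quadratic activation. We construct a memory that plays the same role for ReLU and the other usual activations. It is again a sum of matrices, one for each pattern of the class. The summands carry weights from the Chinese remainder theorem, which remove all interference between patterns. A ReLU network polls the $q$ memories, adds their responses, and decodes the total in about $k$ steps. Taking $k=q=\sqrt n$ gives the square root.

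More precisely, Section 3 describes the memories and shows how they compress a shallow network. We then consider two regimes. In Section 4 the dimension is arbitrary, and we prove that $d/\vep$ parameters suffice, up to logarithmic factors. In Section 5 the dimension is fixed, and we obtain upper and lower bounds that match up to logarithmic factors over the whole trade-off between size and depth.

\section{Related work}

The rates of shallow networks are well understood. Makovoz \cite{Mak} improved Barron's exponent to $\frac12+\frac1{2d}$. With cosine neurons one reaches $\frac12+\frac rd$ when the Fourier transform has a moment of order $r$ \cite{DT,SXcos}. For mixtures of ReLU neurons, which are also called Barron functions \cite{EMW}, the exponent is $\frac12+\frac3{2d}$ \cite{Mat,Bach,Szon}, and this matches the metric entropy of the class \cite{SX}. Bresler and Nagaraj \cite{BN} use additional layers to weaken the moment condition while keeping the exponent $\frac12$. All these exponents tend to $\frac12$ as $d$ grows.

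The doubled rates for smoothness classes \cite{Yar,YZ,LSYZ,SYZ,Ssob} rest on the bit extraction technique of \cite{BMM}. Applied to Barron's class, they give exponents that tend to $0$. Vardi, Yehudai and Shamir use bit extraction to memorize $n$ labeled points with about $\sqrt n$ parameters \cite{VYS1}. Their network selects one of $\sqrt n$ groups of points and ignores the others. They also convert wide networks into narrow ones without much increase in the number of parameters \cite{VYS2}. Lower bounds for networks with unrestricted weights follow from estimates of the pseudo-dimension \cite{BHLM}, and were put in a general form in \cite{AFGM}. Our lower bounds are an instance of that method. The upper bounds are what is new here.

Several of our tools come from elsewhere. The correspondence between associative memories and shallow networks appears in \cite{KH}. Running many computations at once through the Chinese remainder theorem is standard in homomorphic encryption \cite{SV}. Arranging a sum of $n$ terms in a square, and encoding one side algebraically, is the idea of a communication protocol of Aaronson and Wigderson \cite{AW}. The median of shifted grids, which yields uniform errors, is taken from \cite{LSYZ,Ssob}.

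\section{Memories for shallow networks}\label{memories}

Let $\sigma(t)=\max(t,0)$. A \emph{network} of depth $L$ is a composition of $L$ affine maps, with $\sigma$ applied to each coordinate between consecutive maps. Its \emph{size} is the number of neurons, each of which has a bias, plus the number of nonzero weights. No restriction is put on the values of weights and biases. Logarithms are in base $2$, and $c,C$ are positive constants that may change from line to line.

We will repeatedly use the following form of bit extraction. Let $0<\eta\le1$, let $h$ be a positive integer, and let $Y\ge0$ have fractional part at most $1-\eta$. Then $Y<h$ implies $Y\le h-\eta$, so
\begin{equation}\label{step}
\beta:=\sigma\Bigl(\frac{Y-h}\eta+1\Bigr)-\sigma\Bigl(\frac{Y-h}\eta\Bigr)
\end{equation}
equals $1$ if $Y\ge h$ and $0$ otherwise. Hence the map $Y\mapsto(\beta,Y-\beta h)$, which we call a \emph{subtraction step}, is computed by a network of constant size. It preserves the fractional part. If $Q$ is a positive integer and $Y<2^bQ$, the steps with $h=2^{b-1}Q,\ldots,2Q,Q$ produce the binary digits of $\lfloor Y/Q\rfloor$, starting with the leading one, and leave the remainder of $Y$ modulo $Q$. When $Y$ is an integer we take $\eta=1$.

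We begin with patterns that are small finite automata. A \emph{program} of width $w$ and length $T$ on $\{0,1\}^D$ consists of a vector $\lambda\in\{0,1\}^w$ and of matrices $A_{t,\beta}\in\{0,1\}^{w\times w}$, for $1\le t\le T$ and $\beta\in\{0,1\}$, each having exactly one $1$ in every column. Its value at $z$ is
$$
P(z)=\langle\lambda,A_{T,z_T}\cdots A_{1,z_1}v_0\rangle\in\{0,1\},
$$
where $v_0=(1,0,\ldots,0)^{\mathsf T}$ and $z_{t+D}=z_t$. In other words, the program has $w$ states, reads the input cyclically, and finally accepts or rejects. Its transitions may depend on $t$.

\begin{theorem}\label{theo_memory}
Let $P^1,\ldots,P^n$ be programs of width $w$ and length $T\ge D$ on $\{0,1\}^D$. Let $1\le k\le n$ be an integer, $q=\lceil n/k\rceil$ and $0<\delta\le1$. There is a network $g$ such that
\begin{enumerate}
\item $|g(z)-\sum_{\mu=1}^nP^\mu(z)|\le\delta$ for all $z\in\{0,1\}^D$,
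\item its size is $\OO(qTw^2+kT\log(2n/\delta))$,
\item and its depth is $\OO(kT\log(2n/\delta))$.
\end{enumerate}
\end{theorem}

\begin{proof}
We add programs that always reject until there are $kq$ of them, and split them into classes $\X^i=\{P^{i,1},\ldots,P^{i,k}\}$, $i=1,\ldots,q$. The data of $P^{i,j}$ are denoted by $A^{i,j}_{t,\beta}$ and $\lambda^{i,j}$.

Let us first choose the weights of the superposition. Put $G=C(n/\delta)^3$. By Chebyshev's estimate, $[G,2G]$ contains at least $cG/\log G\ge n\lceil n/\delta\rceil$ primes if $C$ is large. Cut this interval into $\lceil n/\delta\rceil$ equal parts. One of them contains $k$ primes $\ell_1<\cdots<\ell_k$, and these satisfy
\begin{equation}\label{primes}
n<\ell_1,\qquad \ell_k\le(1+\delta/n)\,\ell_1 .
\end{equation}
Let $Q=\ell_1\cdots\ell_k$ and $K=kQ$, so that $\log K=\OO(k\log(2n/\delta))$. By the Chinese remainder theorem there are integers $0\le e_j<Q$ such that $e_j$ is congruent to $1$ modulo $\ell_j$ and to $0$ modulo the other $k-1$ primes. The \emph{memory} of the class $\X^i$ consists of
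$$
M^i_{t,\beta}=\sum_{j=1}^ke_jA^{i,j}_{t,\beta}
\qquad\mbox{and}\qquad
\Lambda^i=\sum_{j=1}^k\frac Q{\ell_j}\lambda^{i,j}.
$$

We poll this memory with $z$ by running it like a single program:
$$
V^i_0=v_0,\qquad V^i_t=M^i_{t,z_t}V^i_{t-1},\qquad Z^i=\langle\Lambda^i,V^i_T\rangle .
$$
All these quantities are nonnegative and integral. The column sums of $M^i_{t,\beta}$ and the entries of $\Lambda^i$ are at most $K$. Hence the entries of $V^i_t$ add up to at most $K^t$, and $Z^i\le K^{T+1}$.

Modulo $\ell_j$ we have $M^i_{t,\beta}\equiv A^{i,j}_{t,\beta}$, and therefore
$$
\langle\lambda^{i,j},V^i_T\rangle\equiv P^{i,j}(z)\pmod{\ell_j}.
$$
Multiplication by $Q/\ell_j$ turns this into a congruence modulo $Q$. Summing over $j$ and $i$, we obtain
\begin{equation}\label{pool}
Z:=\sum_{i=1}^qZ^i\equiv\sum_{i=1}^q\sum_{j=1}^k\frac Q{\ell_j}P^{i,j}(z)\pmod Q.
\end{equation}
At most $n$ programs accept, so by \eqref{primes} the right hand side lies in $[0,Q)$. It is thus the remainder of $Z$ modulo $Q$. Let $g(z)$ be this remainder multiplied by $\ell_1/Q$, that is
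$$
g(z)=\sum_{i,j}\frac{\ell_1}{\ell_j}P^{i,j}(z).
$$
Since $1-\delta/n\le\ell_1/\ell_j\le1$, assertion (1) follows.

It remains to compute $g$ by a network. Nonnegative numbers pass through $\sigma$ unchanged, so each of them is carried to the next layer at constant cost. The first layer computes the integer $\sum_{l=1}^D2^{D-l}z_l$, which is then carried along. Subtraction steps on a copy of it, renewed after every $D$ steps, supply the bits $z_1,z_2,\ldots,z_T$ one at a time. With $B=K^T$ and $\mathbf 1=(1,\ldots,1)^{\mathsf T}$ we have
$$
V^i_t=M^i_{t,1}\,\sigma\bigl(V^i_{t-1}-B(1-z_t)\mathbf 1\bigr)
+M^i_{t,0}\,\sigma\bigl(V^i_{t-1}-Bz_t\mathbf 1\bigr).
$$
Indeed, one of the two rectified vectors is $V^i_{t-1}$ and the other is zero. The entries of the memory serve here as weights of the network. We treat the $q$ classes in parallel, so each value of $t$ takes a bounded number of layers of total size $\OO(qw^2)$. One more neuron computes $Z$.

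Finally, $Z\le qK^{T+1}$. Its remainder modulo $Q$ is therefore obtained by $\OO(\log q+T\log K)=\OO(kT\log(2n/\delta))$ subtraction steps. This decoding is done only once, for all classes together. Adding up the costs gives (2) and (3).
\end{proof}

We now pass from programs to neurons. All Boolean circuits below have AND and OR gates with two inputs, and NOT gates. We need two classical facts.
\begin{enumerate}
\item[(a)] The sum and the product of $m$ integers with $m$ binary digits, the comparison of two such integers, and their quotient and remainder, are computed by circuits of depth $\OO(\log m)$ \cite{BCH}.
\item[(b)] A Boolean function with a circuit of depth $h$ is computed by an automaton with five states that executes a fixed list of at most $4^h$ instructions. Each instruction reads one prescribed input bit and changes the state accordingly \cite{Barrington}.
\end{enumerate}

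We call $\varphi:\R\to\R$ \emph{admissible} if it is Lipschitz and, for each $m\ge2$, some circuit of depth $\OO(\log m)$ maps every integer $t$ with $|t|<4^m$ to an integer $\Phi(t)$ with
$$
|\Phi(t)-2^m\varphi(2^{-m}t)|\le1 .
$$
Clearly $\sigma$ is admissible. So is the cosine, by (a). One multiplies the argument by an approximation of $1/(2\pi)$ and discards the integer part. One then evaluates a Taylor polynomial of $y\mapsto\cos(2\pi y)$ of degree $\OO(m)$, with all constants rounded to $\OO(m)$ digits. The logistic function and $\tanh$ are admissible as well: truncate the argument at $\OO(m)$, expand the exponential, and divide.

From now on $\Omega=[0,1]^d$. The weight vectors $x^\mu\in\R^d$ of the hidden neurons play the role of the stored patterns.

\begin{corollary}\label{cor_shallow}
Let $\varphi$ be admissible, $R\ge1$, $0<\vep\le1$, and
$$
f(x)=\sum_{\mu=1}^na_\mu\varphi(\langle x^\mu,x\rangle+b_\mu),
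\qquad |a_\mu|,\ |b_\mu|,\ \|x^\mu\|_\infty\le R .
$$
Put $\Gamma=\log(4ndR/\vep)$ and let $1\le k\le\sqrt n$ be an integer. There is a constant $C$, depending only on $\varphi$, such that
\begin{enumerate}
\item for every probability measure $\rho$ on $\Omega$, some network $g$ of size at most $d\frac nk\Gamma^C$ satisfies $\|f-g\|_{L^2(\rho)}\le\vep$,
\item and some network $g$ of size at most $d^2\frac nk\Gamma^C$ satisfies $\sup_\Omega|f-g|\le\vep$.
\end{enumerate}
Both networks have depth at most $dk\Gamma^C$.
\end{corollary}

\begin{proof}
Let $m=\lceil C_0\Gamma\rceil$, where $C_0$ is large enough in terms of $\varphi$, and let $D=d(m+1)$. We read $z\in\{0,1\}^D$ as the binary digits of $d$ integers $0\le y_1,\ldots,y_d<2^{m+1}$. We say that $z$ \emph{represents} $x\in\Omega$ if $|y_l-2^mx_l|\le1$ for all $l$.

We first round the neurons. The function $z\mapsto\langle x^\mu,y\rangle+2^mb_\mu$ is affine. Round its $D+1$ coefficients to integers and call the result $t^\mu(z)$. For every $z$,
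$$
|t^\mu(z)|\le(2d+1)R2^m+D+1<4^m .
$$
If $z$ represents $x$, then moreover
$$
|t^\mu(z)-2^m(\langle x^\mu,x\rangle+b_\mu)|\le dR+D+1 .
$$
Put $u^\mu(z)=2^{5m}+\lfloor2^ma_\mu\rfloor\,\Phi(t^\mu(z))$. The two factors are smaller than $4^m$ and $8^m$ in absolute value, so $0\le u^\mu(z)<2^{5m+1}$. As $\varphi$ is Lipschitz, whenever $z$ represents $x$ we have
\begin{equation}\label{round}
\bigl|4^{-m}(u^\mu(z)-2^{5m})-a_\mu\varphi(\langle x^\mu,x\rangle+b_\mu)\bigr|
\le\frac{CdmR^2}{2^m}\le\frac\vep{4n}.
\end{equation}

Next we claim that each binary digit of $u^\mu(z)$ is the value of a program of width $\OO(m^2)$ and length at most $Dm^C$. Let $p_1,\ldots,p_{2m+1}$ be the first $2m+1$ primes. Each of them is $\OO(m^2)$, and their product is at least $2^{2m+1}$. The integer $t^\mu(z)+4^m$ lies in $[0,2^{2m+1})$. It can therefore be recovered from its residues modulo the $p_j$, by taking a fixed integer combination of them and reducing it modulo $p_1\cdots p_{2m+1}$. By (a) and admissibility, each digit of $u^\mu(z)$ is computed from the binary digits of these residues by a circuit of depth $\OO(\log m)$.

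By (b), this circuit can be replaced by a five-state automaton with at most $m^C$ instructions, each of which asks for one digit of one residue. We carry out one instruction during one pass through $z_1,\ldots,z_D$. Besides the state of the automaton, the program keeps a partial sum of the affine function $t^\mu(z)+4^m$ modulo the relevant prime. At the end of the pass it knows the residue, applies the instruction, and resets the partial sum. It needs at most $5p_{2m+1}$ states, which proves the claim. By adding idle steps we give all these programs the same length.

We apply Theorem \ref{theo_memory} to each of the $5m+1$ digit positions, with $\delta=2^{-5m}\vep$, and take the linear combination of the outputs that corresponds to $\sum_\mu4^{-m}(u^\mu-2^{5m})$. This adds an error of at most $2^{3m+1}\delta\le\vep/4$. Together with \eqref{round} we obtain a network $g^*$ such that
\begin{equation}\label{discrete}
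|g^*(z)-f(x)|\le\vep/2\qquad\mbox{whenever $z$ represents $x$.}
\end{equation}
Since $k\le n/k$, its size is at most $d\frac nk\Gamma^C$. Its depth is at most $dk\Gamma^C$. We truncate its output to $[-A,A]$, where $A=\sup_\Omega|f|$. This has constant cost and preserves \eqref{discrete}.

It remains to compute $z$ from $x$. Fix an integer $J\ge1$. For a shift $j\in\{0,\ldots,J-1\}$, apply $m+1$ subtraction steps with $Q=1$ and $\eta=1/J$ to each of the numbers
$$
Y_l=2^mx_l+j/J,\qquad l=1,\ldots,d,
$$
and keep the digits. This takes size $\OO(dm^2)$ and depth $\OO(m)$, whatever the value of $J$. Feed the result to $g^*$, and call the whole network $g_j$. If all the $Y_l$ have fractional part at most $1-1/J$, the digits are those of $\lfloor Y_1\rfloor,\ldots,\lfloor Y_d\rfloor$, and they represent $x$. Each coordinate violates this condition for at most one shift. Hence, for every $x\in\Omega$,
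\begin{equation}\label{shifts}
|g_j(x)-f(x)|\le\vep/2\qquad\mbox{for all but at most $d$ values of $j$.}
\end{equation}
It follows that
$$
\frac1J\sum_{j=0}^{J-1}\|f-g_j\|_{L^2(\rho)}^2\le\frac{\vep^2}4+\frac{4A^2d}J .
$$
For large $J$, one of the $g_j$ therefore satisfies (1).

For (2) we take $J=2d+1$ and let $g$ be the median of the $g_j$. By \eqref{shifts} it is everywhere within $\vep/2$ of $f$. The minimum and the maximum of two numbers are computed by networks of constant size. Sorting by exchanges of neighbors thus gives the median with size $\OO(d^2)$ and depth $\OO(d)$.
\end{proof}

\begin{rem}\normalfont
The memories can also be polled one after the other, each response $Z^i$ being added to a running total. For fixed $d$ and $k=\lfloor\sqrt n\rfloor$, the network then has width at most $\Gamma^C$ and depth at most $\sqrt n\,\Gamma^C$, with $C$ depending also on $d$. The square root is therefore not due to our convention of counting only nonzero weights.
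\end{rem}

\section{Barron functions in arbitrary dimension}\label{high}

We consider the two usual versions of Barron's class. For $r>0$, let $\F_r$ be the set of real functions on $\Omega$ of the form
$$
f(x)=\int_{\R^d}e^{2\pi i\langle\xi,x\rangle}\,\nu(d\xi),
\qquad\int_{\R^d}(1+\|\xi\|_1)^r\,|\nu|(d\xi)\le1,
$$
where $\nu$ is a complex measure. Up to normalization, $\F_1$ is the class of \cite{Barron}. The variation class $\V$ of \cite{Bach,EMW} consists of the functions
$$
f(x)=\int\sigma(\langle\xi,x\rangle+b)\,\nu(d\xi,db),
$$
where $\nu$ is a signed measure of total variation at most $1$ on the set $\{\|\xi\|_1+|b|\le1\}$.

\begin{theorem}\label{theo_high}
Let $f\in\F_r\cup\V$ and $0<\vep\le1$. There is a constant $C$, depending only on $r$, such that
\begin{enumerate}
\item for every probability measure $\rho$ on $\Omega$, some network $g$ of size at most $d\,\vep^{-1}\log^C(4d/\vep)$ satisfies $\|f-g\|_{L^2(\rho)}\le\vep$,
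\item and some network $g$ of size at most $d^{5/2}\vep^{-1}\log^C(4d/\vep)$ satisfies $\sup_\Omega|f-g|\le\vep$.
\end{enumerate}
\end{theorem}

\begin{proof}
We start with the sampling argument of Maurey and Barron. Let $h$ be a random function on $\Omega$ with $|h|\le1$, which is Lipschitz with constant $H\ge1$ for the maximum norm. Let $\bar h_n$ be the mean of $n$ independent copies. Its variance at each point is at most $1/n$, so some realization satisfies
\begin{equation}\label{sample2}
\|\bar h_n-\E h\|_{L^2(\rho)}\le n^{-1/2}.
\end{equation}
For a uniform bound, take a grid of $\lceil nH\rceil^d$ points that comes within $1/(nH)$ of each point of $\Omega$. By Hoeffding's inequality, the deviation at a given grid point exceeds $u$ with probability at most $2e^{-nu^2/2}$. Leaving the grid adds at most $2/n$. By a union bound, some realization satisfies
\begin{equation}\label{sampleinf}
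\sup_\Omega|\bar h_n-\E h|\le C\sqrt{\frac{d\log(2nH)}n}.
\end{equation}

If $f\in\V$, then $f=\E h$ for a random neuron $h(x)=a\,\sigma(\langle\xi,x\rangle+b)$ with $|a|\le1$ and $\|\xi\|_1+|b|\le1$. Here we may take $H=1$.

If $f\in\F_r$, the polar decomposition of $\nu$ gives
$$
f(x)=\int\cos\bigl(2\pi\langle\xi,x\rangle+\theta(\xi)\bigr)\,|\nu|(d\xi),\qquad|\theta(\xi)|\le\pi .
$$
The frequencies with $\|\xi\|_1>(3/\vep)^{1/r}$ have mass at most $\vep/3$, and we remove them. What remains is the expectation of a random cosine neuron $h$ with $|h|\le1$. Its parameters and its Lipschitz constant are at most $H=2\pi(3/\vep)^{1/r}$.

In both cases \eqref{sample2} is at most $\vep/3$ for $n=\lceil9/\vep^2\rceil$, and \eqref{sampleinf} is at most $\vep/3$ for $n=\lceil Cd\vep^{-2}\log(4d/\vep)\rceil$. We conclude by applying Corollary \ref{cor_shallow} to $\bar h_n$, with $R=H$, $k=\lfloor\sqrt n\rfloor$ and error $\vep/3$.
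\end{proof}

\section{Barron functions in fixed dimension}\label{fixed}

We now fix $d\ge2$ and ask for the exact exponent at each depth. In this section constants may depend on $d$ and $r$. For a class $\K$ and $p\in\{2,\infty\}$, put
$$
E_p(\K;W,L)=\sup_{f\in\K}\ \inf_g\ \|f-g\|_{L^p(\Omega)},
$$
where $g$ runs over the networks of size at most $W$ and depth at most $L$. The depth of a network never exceeds its size, so $L=W$ means that depth is unrestricted.

We will use the following published results.
\begin{enumerate}
\item[(c)] For every probability measure $\tau$ on the unit sphere of $\R^{d+1}$ and every $n$, there are vectors $v^1,\ldots,v^n$ such that, for all unit vectors $u$,
$$
\Bigl|\int|\langle u,v\rangle|\,\tau(dv)-\sum_{\mu=1}^n|\langle u,v^\mu\rangle|\Bigr|\le Cn^{-\frac12-\frac3{2d}} .
$$
This is proved in \cite{Mat} for $d\ge4$ and in \cite{Szon} for all $d$.
\item[(d)] For small $\vep$, covering $\V$ in $L^2(\Omega)$ takes at least $\exp(c\,\vep^{-2d/(d+3)})$ balls of radius $\vep$ \cite{SX}. The result is stated there on a Euclidean ball, which we inscribe in $\Omega$. The normalization of the neurons only affects $c$.
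\item[(e)] The functions computed by a fixed ReLU architecture with $W$ parameters and $L$ layers have pseudo-dimension $\OO(WL\log W)$ \cite{BHLM}. A class of $[-1,1]$-valued functions of pseudo-dimension at most $v$, where $v\ge1$, is covered in $L^2(\Omega)$ by $(2/\vep)^{Cv}$ balls of radius $\vep\le1$. This follows from the bound for $L^1$ in \cite{Hau}.
\end{enumerate}

\begin{theorem}\label{theo_fixed}
Assume that either
\begin{enumerate}
\item $\K=\F_r$ and $\alpha=\frac12+\frac rd$,
\item or $\K=\V$ and $\alpha=\frac12+\frac3{2d}$.
\end{enumerate}
There are constants $c,C>0$ such that, for $W\ge C$ and $\log^CW\le L\le W$,
$$
\frac c{(WL\log^2W)^\alpha}\le E_2(\K;W,L)\le E_\infty(\K;W,L)\le\frac{\log^CW}{(WL)^\alpha}.
$$
\end{theorem}

\begin{proof}
We begin with the upper bound. Let us first check that, for large $n$, every $f\in\K$ has a shallow approximant $f_n$ with $\OO(n)$ cosine or ReLU neurons, with parameters bounded by $n^C$, such that
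\begin{equation}\label{shallowrate}
\sup_\Omega|f-f_n|\le Cn^{-\alpha}\sqrt{\log n}.
\end{equation}

For $f\in\F_r$ we follow \cite{DT,SXcos}. Extend $f$ to $\R^d$ by its defining integral. Let $\chi$ be a smooth function with compact support in $(-\frac12,\frac32)^d$ that equals $1$ on $\Omega$. The coefficient of $e^{\pi i\langle j,x\rangle}$ in the Fourier series of $\chi f$ with period $2$ is
$$
\gamma_j=2^{-d}\int\hat\chi(j/2-\xi)\,\nu(d\xi),\qquad j\in\Z^d .
$$
We have $1+\|j\|_1\le2(1+\|j/2-\xi\|_1)(1+\|\xi\|_1)$, and $\hat\chi$ decays faster than any power. Consequently $\sum_j(1+\|j\|_1)^r|\gamma_j|\le C$. On $\Omega$ we may thus write
$$
f(x)=\sum_{j\in\Z^d}|\gamma_j|\cos(\pi\langle j,x\rangle+\theta_j),\qquad|\theta_j|\le\pi.
$$
We keep the $\OO(n)$ terms with $\|j\|_1\le n^{1/d}$. We remove those with $\|j\|_1>n^{\alpha/r}$, whose coefficients add up to at most $Cn^{-\alpha}$. The coefficients of the remaining terms add up to at most $Cn^{-r/d}$. Applying \eqref{sampleinf} to their normalized sum gives \eqref{shallowrate}.

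For $f\in\V$, write $u=(x,1)$ and $v=(\xi,b)$. Since $\sigma(t)=(t+|t|)/2$, the function $2f$ is an affine function plus
$$
\int|\langle u,v\rangle|\,\nu_+(dv)-\int|\langle u,v\rangle|\,\nu_-(dv).
$$
By homogeneity, (c) applies to both integrals. Taking coordinate vectors for $u$ in (c) shows that the $v^\mu$ are bounded by a constant. The affine part and each absolute value take two ReLU neurons. This proves \eqref{shallowrate} in the second case.

After changing the constants, we may assume that $f_n$ has $n$ neurons. We apply Corollary \ref{cor_shallow}(2) to it with error $n^{-\alpha}$. As long as $n\le W^2$ and $W$ is large, the factor $d^2\Gamma^C$ appearing there is at most $\kappa:=\log^{C_1}W$, for a suitable constant $C_1$. For $\kappa\le L\le W$ we choose
$$
k=\lfloor L/\kappa\rfloor,\qquad q=\lfloor W/\kappa\rfloor,\qquad n=kq .
$$
Then $1\le k\le\sqrt n$. The resulting network has size at most $\kappa q\le W$ and depth at most $\kappa k\le L$. Since $n\ge WL/(4\kappa^2)$, the upper bound follows from \eqref{shallowrate}.

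We turn to the lower bound. Let $N(\vep)$ be the least number of balls of radius $\vep$ in $L^2(\Omega)$ that cover $\K$. We claim that, for small $\vep$,
\begin{equation}\label{entropy}
\log N(\vep)\ge c\,\vep^{-1/\alpha}.
\end{equation}
For $\V$ this is (d). For $\F_r$, let $m$ be a positive integer and consider the functions
$$
m^{-d}(1+dm)^{-r}\sum_{j\in\{1,\ldots,m\}^d}\pm\cos(2\pi\langle j,x\rangle).
$$
They belong to $\F_r$ for every choice of signs. By the Gilbert--Varshamov bound, there are at least $\exp(m^d/8)$ choices of which any two differ in at least $m^d/4$ places. The cosines are orthogonal, so the corresponding functions have mutual distance at least $cm^{-d/2-r}=c(m^d)^{-\alpha}$. This gives \eqref{entropy}.

The functions in $\K$ take values in $[-1,1]$. Truncating the outputs of networks to this interval increases neither the error nor the pseudo-dimension. There are at most $2^W(W(W+d)+1)^W$ architectures of size at most $W$, as one sees by choosing the widths of the layers and then the positions of the nonzero weights. We apply (e) to each of them. If $E_2(\K;W,L)<\vep$, it follows that
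$$
c\,\vep^{-1/\alpha}\le\log N(2\vep)\le C\,WL\log W\,\log(2/\vep).
$$
For $\vep=c_1(WL\log^2W)^{-\alpha}$ with $0<c_1<1$, and $L\le W$, this implies $c_1^{-1/\alpha}\le C\log(2/c_1)$. That is false for a sufficiently small constant $c_1$, which proves the lower bound.
\end{proof}

Taking $L=W$ answers the question raised in the introduction.

\begin{corollary}\label{cor_rate}
Up to logarithmic factors, the optimal error of ReLU networks with size $W$ and unrestricted depth, in $L^2(\Omega)$ and in $L^\infty(\Omega)$, is
\begin{enumerate}
\item $W^{-1-2r/d}$ on $\F_r$, in particular $W^{-1-2/d}$ on Barron's class $\F_1$,
\item and $W^{-1-3/d}$ on $\V$.
\end{enumerate}
The factor $\vep^{-1}$ in Theorem \ref{theo_high} cannot be replaced by $\vep^{-\gamma}$ with a fixed $\gamma<1$, whatever the dependence on $d$. For $\varphi=\sigma$, the factor $\sqrt n$ that Corollary \ref{cor_shallow} gives for $k=\lfloor\sqrt n\rfloor$ cannot be replaced by $n^\gamma$ with $\gamma<\frac12$.
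\end{corollary}

\begin{proof}
The two rates are $W^{-2\alpha}$, by Theorem \ref{theo_fixed}. For the other assertions we may assume $\gamma>0$, and we omit logarithmic factors. A size $\vep^{-\gamma}$ would give the rate $W^{-1/\gamma}$. If $\gamma<1$, this contradicts the lower bound as soon as $d$ is so large that $2\alpha<1/\gamma$. A size $n^\gamma$, combined with \eqref{shallowrate}, would give the rate $W^{-\alpha/\gamma}$ on $\V$. This forces $\gamma\ge\frac12$.
\end{proof}

\begin{rem}\normalfont
As with all doubled rates, the saving concerns the number of parameters and not the number of bits; see \cite{MX} for a discussion of this distinction. An entry of one of our memories has about $k$ binary digits, up to logarithmic factors. Long weights cannot be avoided. There are only $\exp(\OO(W(b+\log W)))$ networks of size $W$ whose parameters have $b$ binary digits. By \eqref{entropy}, approximating all of $\K$ within $\vep$ by such networks requires $W(b+\log W)\ge c\,\vep^{-1/\alpha}$. At the optimal rate, $b$ must therefore be at least of order $W$, up to logarithmic factors.
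\end{rem}

\section{Conclusion}

We used associative memories to evaluate many neurons at once. Once the hidden layer is split into $q$ classes of $k$ neurons, a ReLU network pays for $q$ polls and for a single decoding of length about $k$. As a result, the number of neurons of a shallow network can be traded for the product of the size and the depth of a deep one. For Barron's class and for the variation class, this doubles the exponent of approximation, and the new exponent is optimal.

The cost of the method is polynomial in the dimension. In contrast to the doubled rates for smoothness classes, the gain in the exponent does not vanish as the dimension grows.

Some questions remain. We have not determined the logarithmic factors, and ours are large because of Barrington's theorem. We also do not know the optimal dependence on $d$. A shallow network has about $dn$ parameters, which suggests that $\sqrt{dn}+d$ might suffice where we use $d\sqrt n$. Finally, it would be interesting to know whether every network with a bounded number of hidden layers can be compressed to about the square root of its size.

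\end{document}
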